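# Random controlled perturbations in quadratic programming: optimal solutions are distributed as weighted centres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled perturbations shift the primal and dual bounds of a convex Quadratic Programming (QP) problem so that an interior point method can predict the active set early. We ask where the exact solution of the perturbed problem lies when the shifts are random, and how much an interior iterate knows about it. We show that $n$ explicit complementarity residuals of the solution are independent and uniform, whatever the problem data. For one family of perturbation laws, which we characterise, the solution has exactly the law of a point on a weighted perturbed central path. Given the solution, the optimal active set is a determinantal point process whose kernel comes from the interior point Newton matrix. Hence a run that stops at a barrier level independent of the data can sample a random perturbation together with its exact solution and active set. We also determine which optimal tripartitions of the original problem the signs of the perturbed solution can reproduce.

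## 1. Introduction

An Interior Point Method (IPM) approaches the solution of an inequality-constrained problem without making any constraint active. The optimal active set must therefore be inferred from interior iterates, by thresholds or by indicators [1, 2]. The guarantees for these devices apply once the duality gap is small relative to unknown constants of the problem.

To obtain earlier predictions in Linear Programming (LP), Cartis and Yan [3] replace the bounds $x,s\ge0$ by $x\ge-\lambda$ and $s\ge-\lambda$. Yan [4] extends these *controlled perturbations* to convex QP, and the algorithm there allows a separate dual perturbation $\phi$. By [4, Theorem 1], every optimal solution lies on the central path of some perturbed problem, but the perturbation is computed from that solution. The prediction results [4, Theorems 7–11] need perturbations and gaps that are small relative to error-bound constants.

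This suggests the following question. *If the perturbations are drawn at random, with no knowledge of the problem, how is the exact perturbed solution related to the perturbed central paths, and what does a point of such a path say about the active set?* We answer it by identities that hold for perturbations of any size and need no nondegeneracy assumption.

- We find the law of the perturbed solution (Theorem 3). For example, under independent exponential perturbations, the amounts by which the $n$ pairs $(x_i,s_i)$ violate the original bounds are independent exponential variables, for every solvable convex QP. The underlying formula characterises convexity (Proposition 5).
- For an explicit family of perturbation laws, the exact solution is distributed as a weighted centre of Yan's perturbed problem (Theorem 6). We also prove a converse (Theorem 7).
- Given the solution, the active set is determinantal (Theorem 8). For LP, the Tapia–Zhang indicator [2] becomes an exact conditional probability. We apply this to optimal tripartitions (Theorem 9) and to an algorithm that needs no crossover (Theorem 10).

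To our knowledge these identities are new. Random perturbations have been used to analyse the termination of IPMs [5] and the simplex method [6], where they yield bounds rather than exact laws. Perturbing a linear objective is known to equal regularisation *in expectation*. Hofbauer and Sandholm [7] prove this on the simplex and show that, with four or more vertices, the logarithmic barrier does not arise in this way. We perturb both the primal and the dual bounds, and obtain the logarithmic barrier, with random shifts and weights, *in law*.

The closest relatives of Theorem 3 are two universality results. Campi and Garatti [8] show that the violation probability of a fully supported scenario program has a problem-independent Beta law. Gärtner, Morris and Rüst [9] show that in a unique sink orientation of a grid, the map from a vertex to its blockwise out-degrees is a bijection. Corollary 4(i) can be viewed as a continuous counterpart of the latter, although the proof is different.

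The change of variables that starts the proof of Theorem 8 is familiar in statistics [10, 11]. Gautier, Bardenet and Valko [12] use LP to sample bases in proportion to $|\det A_B|$, and add a Metropolis correction to approach the determinantal law.

**Structure of this paper.** Section 2 formulates the randomly perturbed problems, and Section 3 derives the law of their solutions. Section 4 treats active sets and tripartitions. Section 5 presents the algorithm. Two proofs are deferred to the appendices.

## 2. Random controlled perturbations for quadratic programming problems

Let $H\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, and let $A\in\mathbb R^{m\times n}$ have full row rank, where $m=0$ is allowed. For $\lambda,\phi\in\mathbb R^n$, consider

$$
\min_x\ \tfrac12x^THx+(c+\phi)^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge-\lambda. \tag{QP$_{\lambda,\phi}$}
$$

The original problem (QP) has $\lambda=\phi=0$. Up to a constant in the objective, the problem (QP$_\lambda$) of [4] has $\phi=\lambda$.

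We write $z=(x,s)$ and $z_i=(x_i,s_i)$. The vector of ones is $e$, and $t^-=\max(-t,0)$. The equality constraints define the $n$-dimensional affine space

$$
\mathcal V=\{(x,s)\mid Ax=b,\ A^Ty+s-Hx=c\text{ for some }y\}.
$$

Since $(x-x')^T(s-s')=(x-x')^TH(x-x')$ on $\mathcal V$, this set is *monotone*:

$$
(x-x')^T(s-s')\ge0\qquad\text{for all } z,z'\in\mathcal V. \tag{1}
$$

The primal-dual solutions of (QP$_{\lambda,\phi}$) are given by

$$
z\in\mathcal V,\qquad \min(x_i+\lambda_i,\ s_i+\phi_i)=0,\quad i=1,\dots,n. \tag{2}
$$

We use two standard facts.

**(F1)** If some $z\in\mathcal V$ has $x+\lambda\ge0$ and $s+\phi\ge0$, then (2) has a solution. This follows from weak duality and the Frank–Wolfe theorem [13].

**(F2)** If some $z\in\mathcal V$ has $x+\lambda>0$ and $s+\lambda>0$, then for each $w>0$ exactly one such point satisfies $(x_i+\lambda_i)(s_i+\lambda_i)=w_i$ for all $i$ [14]. It is the *$w$-centre* of (QP$_\lambda$). The choice $w=\mu e$ gives the perturbed central path.

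From now on the perturbations are random. They may have either sign unless we state otherwise.

**Assumption.** The pairs $(\lambda_i,\phi_i)$, $i=1,\dots,n$, are independent, and no $\lambda_i$ or $\phi_i$ has an atom.

The two members of a pair may be dependent. Define

$$
\Psi_i(u,v)=\Pr(u+\lambda_i\ge0,\ v+\phi_i\ge0),\qquad \Psi(z)=\big(\Psi_i(x_i,s_i)\big)_{i=1}^n .
$$

Each $\Psi_i$ is continuous and nondecreasing in both arguments, and it does not involve $H$, $A$, $b$ or $c$.

For $J\subseteq\{1,\dots,n\}$, let $I_J$ be the diagonal matrix with ones on $J$ and zeros elsewhere.

**Lemma 1.** *The map $z\mapsto\xi=x+s$ is a bijection from $\mathcal V$ to $\mathbb R^n$. Let $M_x$ and $M_s$ be the linear parts of $x$ and $s$ as functions of $\xi$, and put $\Delta_J=\det(I_JM_x+I_{J^c}M_s)$. Then $\Delta_J\ge0$, and for all diagonal matrices $D,D'$,*

$$
\det(DM_x+D'M_s)=\sum_J\Delta_J\prod_{i\in J}D_{ii}\prod_{i\notin J}D'_{ii}. \tag{3}
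$$

*Proof.* Let $D,D'$ have positive diagonals, and let $(dx,ds)$ be parallel to $\mathcal V$ with $D\,dx+D'ds=0$. By (1), $0\le dx^Tds=-dx^T(D')^{-1}D\,dx$, so $dx=ds=0$. The case $D=D'=I$ gives the bijection.

The determinant in (3) therefore never vanishes for positive $D,D'$. It equals $1$ at $D=D'=I$, so it is positive, and $\Delta_J\ge0$ follows by taking limits. Identity (3) is the multilinearity of the determinant in its rows. ∎

## 3. Properties of the randomly perturbed problems

### 3.1. The law of the optimal solution

Let $U$ be uniform on $[0,1]^n$ and independent of the perturbations. We compare (2) with the system

$$
z\in\mathcal V,\qquad \Psi_i(x_i,s_i)=U_i,\quad i=1,\dots,n. \tag{4}
$$

The residuals of the two systems are

$$
\rho_i(u,v)=\min(u+\lambda_i,v+\phi_i),\qquad \tilde\rho_i(u,v)=\Psi_i(u,v)-U_i .
$$

A *chain* is a subset of $\mathbb R^2$ that is totally ordered by the componentwise order. We write $\operatorname{vol}$ for Lebesgue measure.

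**Lemma 2.** *Let $C$ be a compact chain, and let $\rho$ be $\rho_i$ or $\tilde\rho_i$. Almost surely $\rho$ has at most one zero in $C$. It has one with probability $\operatorname{vol}\Psi_i(C)$.*

*Proof.* In both cases $\rho$ is continuous and nondecreasing, and for each fixed $t\in\mathbb R^2$,

$$
\Pr(\rho(t)=0)=0,\qquad \Pr(\rho(t)>0)=\Psi_i(t). \tag{5}
$$

Assume $C\ne\emptyset$. The map $(u,v)\mapsto u+v$ identifies $C$, with its order and topology, with a compact subset of $\mathbb R$. Let $t^-$ and $t^+$ be its least and greatest elements. Let $(t_k^-,t_k^+)$ be its at most countably many bounded gaps.

Let $C_0$ consist of a countable dense subset of $C$ and all gap endpoints. If $\rho$ vanishes at points $t<t'$ of $C$, it vanishes on $C\cap[t,t']$, which meets $C_0$. By (5), this has probability zero.

For any continuous nondecreasing function $h$ on $C$, the interval $[h(t^-),h(t^+)]$ is the disjoint union of $h(C)$ and the open intervals $(h(t_k^-),h(t_k^+))$. Taking $h=\rho$ and using (5), we get

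$$
\Pr(0\in\rho(C))=\Psi_i(t^+)-\Psi_i(t^-)-\sum_k\big(\Psi_i(t_k^+)-\Psi_i(t_k^-)\big).
$$

Taking $h=\Psi_i$ shows that the right-hand side is $\operatorname{vol}\Psi_i(C)$. ∎

**Theorem 3 (Law of the perturbed solution).** *Let $\mathcal V$ be as above or, more generally, any closed subset of $\mathbb R^{2n}$ satisfying (1). Almost surely, each of (2) and (4) has at most one solution. For every compact $E\subseteq\mathcal V$,*

$$
\Pr\big(\text{(2) has a solution in }E\big)=\operatorname{vol}\Psi(E). \tag{6}
$$

*Denote the solutions of (2) and (4) by $Z$ and $\tilde Z$, with the value $\dagger$ when there is none. Then $Z$ and $\tilde Z$ have the same law.*

*Proof.* Call a planar set *descending* if any two of its points satisfy $(u-u')(v-v')\le0$. The zero set of $\rho_i$ is descending. If the zero set of $\tilde\rho_i$ is not, then $\Psi_i=U_i$ on a rectangle with nonempty interior, so $U_i$ belongs to the countable set $\Psi_i(\mathbb Q^2)$. Hence all these zero sets are almost surely descending.

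We replace the equations one at a time, as in Lindeberg's method. For $0\le k\le n$, let $(\Sigma_k)$ be the system

$$
z\in E,\qquad \tilde\rho_i(z_i)=0\ \ (i\le k),\qquad \rho_i(z_i)=0\ \ (i>k).
$$

By compactness, the parameters $(\lambda,\phi,U)$ for which it is solvable form a closed set. Those for which two solutions differ in a given pair $z_i$ form a countable union of closed sets. Thus Fubini's theorem applies to both events.

Consider any of these systems and an index $j$. Condition on the random variables with index different from $j$, and put

$$
C=\{z_j\mid z\in E\text{ satisfies the } n-1 \text{ equations with }i\ne j\}.
$$

This set is compact. If $z$ and $z'$ satisfy those equations, then $(x_i-x_i')(s_i-s_i')\le0$ for every $i\ne j$. By (1), $(x_j-x_j')(s_j-s_j')\ge0$. So $C$ is a chain, and Lemma 2 has two consequences.

First, almost surely all solutions of the system share the same $z_j$. This holds for every $j$, so there is at most one solution in $E$. Exhausting $\mathcal V$ by compact sets proves both uniqueness claims.

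Second, take $j=k\ge1$. The systems $(\Sigma_{k-1})$ and $(\Sigma_k)$ have the same chain $C$, and each is solvable with conditional probability $\operatorname{vol}\Psi_k(C)$. Hence $(\Sigma_0)$ and $(\Sigma_n)$ are solvable with equal probability. For $(\Sigma_n)$, this probability is $\Pr(U\in\Psi(E))=\operatorname{vol}\Psi(E)$, which proves (6).

The laws of $Z$ and $\tilde Z$ now agree on compact subsets of $\mathcal V$. They therefore agree on all Borel subsets, and on $\{\dagger\}$. ∎

**Corollary 4.** *Suppose that (QP) has a solution.*

*(i) If $\lambda,\phi\ge0$ almost surely, then $Z=(x,s)$ exists almost surely, and the variables $\Psi_i(x_i,s_i)$ are independent and uniform on $[0,1]$.*

*(ii) Let all $2n$ perturbations be independent. If they are uniform on $[0,\sigma]$, then the products $(\sigma-x_i^-)(\sigma-s_i^-)$ are independent and uniform on $[0,\sigma^2]$. If they are exponential with mean $\sigma$, then the violations $x_i^-+s_i^-$ are independent and exponential with mean $\sigma$.*

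*(iii) If $\mathcal V$ contains a point $\bar z>0$, then for each $\varepsilon>0$ the set of $(\lambda,\phi)\le0$ for which (2) has a solution with $x^Ts\le\varepsilon$ has volume exactly $\varepsilon^n/n!$.*

*Proof.* (i) Existence follows from (F1), and $\Psi(Z)$ has the law of $\Psi(\tilde Z)=U$.

(ii) In the uniform case, $\Psi_i(u,v)=(\sigma-u^-)(\sigma-v^-)/\sigma^2$ for $u,v\ge-\sigma$. In the exponential case, $\Psi_i(u,v)=\exp(-(u^-+v^-)/\sigma)$.

(iii) Let $E=\{z\in\mathcal V\mid z\ge0,\ x^Ts\le\varepsilon\}$. By (1), $\bar s^Tx+\bar x^Ts\le\varepsilon+\bar x^T\bar s$ on $E$. So $E$ is a compact subset of some cube $[0,r]^{2n}$, and $-(\lambda,\phi)$ lies in this cube for all the perturbations in question.

Take $-(\lambda,\phi)$ uniform on the cube. Then $\Psi_i=x_is_i/r^2$ on $E$. By (6), the required volume is that of $\{(x_is_i)_i\mid z\in E\}$. By (F2), this set is the simplex $\{w\ge0\mid e^Tw\le\varepsilon\}$ up to a null set. ∎

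**Remarks on Theorem 3.**

- As a check, take $A=(1,-1)$, $H=0$, $b=0$ and $c=0$, with exponential perturbations. The violations are $(\lambda_1,\lambda_1+\phi_2)$ if $\lambda_1<\lambda_2$, and $(\lambda_2+\phi_1,\lambda_2)$ otherwise. This is the classical description of two independent exponentials by their minimum and their difference.
- Yan [4, Section 5.3] observes that the perturbations stop shrinking late in a run. At the exact solution, nonnegative perturbations can be reduced only to $(x^-,s^-)$ without cutting off that point. In the exponential model, the expected total that remains is exactly half the expected initial total, on every solvable problem.
- If $\phi=\lambda$, then (4) merely restates (2). The content of the theorem lies in perturbing the two bounds separately.
- The general form of the theorem covers differentiable convex objectives and continuous monotone complementarity problems.

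For QP, the convexity assumption cannot be weakened.

**Proposition 5.** *Let $H$ be any symmetric matrix. Formula (6) holds for all compact $E\subseteq\mathcal V$ and all perturbations satisfying the Assumption if and only if $H$ is positive semidefinite on the null space of $A$.*

*Proof.* The condition on $H$ is equivalent to (1), so it is sufficient.

Suppose it fails. Parametrise $\mathcal V$ as $z^0+(M_x\xi,M_s\xi)$ in any affine coordinates, and define $\Delta_J$ as before. Identity (3) remains valid. An eigenvector of the reduced Hessian with eigenvalue $-\tau<0$ gives a nonzero direction $(d,-\tau d)$ parallel to $\mathcal V$. Thus $\tau M_x+M_s$ is singular. On the other hand, $\tau'M_x+M_s$ is nonsingular for $\tau'>\|H\|$, so some $\Delta_J$ is nonzero.

Let $\tau(\lambda_i+x_i^0)$ and $\phi_i+s_i^0$ be independent and uniform on $[-1,1]$. Let $E_r$ be the ball $\|\xi\|\le r$. The Jacobian of $\Psi$ at $\xi=0$ is $(\tau M_x+M_s)/4$, so $\operatorname{vol}\Psi(E_r)=o(r^n)$ as $r\to0$.

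However, the point of $\mathcal V$ with $x_J=-\lambda_J$ and $s_{J^c}=-\phi_{J^c}$ lies in $E_r$ with probability of order $r^n$. For small $r$, it then satisfies the other $n$ bounds with conditional probability at least $4^{-n}$. So (6) fails. ∎

### 3.2. Perturbations that reproduce the logarithmic barrier

We now choose the perturbations so that (4) becomes a system of weighted central path equations. For $\sigma>0$ and $\kappa\ge0$, define a distribution function on $t>0$ by

$$
F(t)=\exp\Big(-\int_t^\infty\frac{\sigma\,dr}{r(r+\kappa)}\Big)=
\begin{cases}\exp(-\sigma/t),&\kappa=0,\\[2pt] \big(t/(t+\kappa)\big)^{\sigma/\kappa},&\kappa>0,\end{cases} \tag{7}
$$

and put $F(t)=0$ for $t\le0$.

**Theorem 6 (Optimal solutions are weighted centres).** *Let $\ell\in\mathbb R$, and let all entries of $\alpha,\beta,\gamma\in\mathbb R^n$ be independent with distribution function (7). Put*

$$
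\lambda=\ell e-\alpha,\qquad \phi=\ell e-\beta,\qquad \hat\lambda=\ell e-\gamma,\qquad w_i=\gamma_i(\gamma_i+\kappa).
$$

*Then the exact solution of (QP$_{\lambda,\phi}$) has the same law as the $w$-centre of (QP$_{\hat\lambda}$). In particular, the two exist with the same probability.*

*Proof.* With $u=x_i+\ell$ and $v=s_i+\ell$, we have $\Psi_i(x_i,s_i)=F(u)F(v)$. The variables $U_i=F(\gamma_i)$ are independent and uniform. In both cases of (7), the equation $F(u)F(v)=F(\gamma_i)$ is equivalent to

$$
u,v>0,\qquad uv=\gamma_i(u+v+\kappa).
$$

These conditions force $u,v>\gamma_i$, so they are equivalent to

$$
u,v>\gamma_i,\qquad (u-\gamma_i)(v-\gamma_i)=\gamma_i(\gamma_i+\kappa).
$$

Since $u-\gamma_i=x_i+\hat\lambda_i$ and $v-\gamma_i=s_i+\hat\lambda_i$, system (4) defines the $w$-centre. Theorem 3 completes the proof. ∎

**Theorem 7 (Converse).** *Let $\lambda_i$ and $\phi_i$ be independent and identically distributed. Suppose that the distribution function $G$ of $-\lambda_i$ is continuous and has a continuous positive derivative on $\{0<G<1\}$. Suppose also that every level set of $\Psi_i$ with level in $(0,1)$ has the form*

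$$
\{(u,v)\mid(u-a)(v-a)=w,\ u>a\}\qquad\text{with } w>0.
$$

*Then $G(t)=F(t+\ell)$ for some $\ell\in\mathbb R$, $\sigma>0$ and $\kappa\ge0$.*

The proof is given in Appendix A.

**Remarks on Theorems 6 and 7.**

- The predicted sets of [4, Section 4] are obtained by thresholding $x$ and $s$. By Theorem 6, they have the same distribution at the $w$-centre as at the exact perturbed solution. So do their false-prediction, missed-prediction and correction ratios against any fixed solution of (QP). In this sense, stopping at the $w$-centre loses nothing, whatever the conditioning of the problem.
- The laws (7) allow negative perturbations, which is unavoidable in the setting of Theorem 7. All $2n$ perturbations are positive with probability $F(\ell)^{2n}$, which is at least $1-2n\sigma/\ell$ for $\ell>0$.

## 4. Active-set prediction using random perturbations

### 4.1. Predicting the perturbed optimal active set

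The point $Z$ alone does not reveal which bounds are active, since that also depends on $\lambda$ and $\phi$. When $Z\ne\dagger$, let

$$
\mathcal A=\{i\mid x_i=-\lambda_i\}.
$$

A random set $\mathcal A$ is *determinantal with kernel $K$* if $\Pr(J\subseteq\mathcal A)=\det K_{JJ}$ for every $J$.

For a positive diagonal matrix $\Theta$, define

$$
K(\Theta)=\Theta^{1/2}R\,\Theta^{1/2},\quad\text{where $R$ is the leading $n\times n$ block of }\begin{bmatrix}H+\Theta&A^T\\A&0\end{bmatrix}^{-1}. \tag{8}
$$

In this section all $2n$ perturbations are independent. The variables $-\lambda_i$ and $-\phi_i$ have distribution functions $F_i$ and $G_i$, with densities $f_i$ and $g_i$. At $z\in\mathcal V$, put

$$
D_x=\operatorname{diag}\big(f_i(x_i)G_i(s_i)\big),\quad D_s=\operatorname{diag}\big(F_i(x_i)g_i(s_i)\big),\quad N=D_xM_x+D_sM_s .
$$

Thus $N$ is the Newton matrix of (4). Densities on $\mathcal V$ refer to the coordinate $\xi$ and have total mass $\Pr(Z\ne\dagger)$.

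**Theorem 8 (The active set is determinantal).**

*(i) The solution $Z$ has density $\det N$. On the event $\mathcal A=J$, it has density*

$$
\Delta_J\prod_{i\in J}(D_x)_{ii}\prod_{i\notin J}(D_s)_{ii}. \tag{9}
$$

*(ii) Given $Z=z$, the set $\mathcal A$ is determinantal with kernel $K=D_xM_xN^{-1}$. If $D_x$ and $D_s$ are nonsingular, then $K(\Theta)$ with $\Theta=D_s^{-1}D_x$ is also a kernel.*

*(iii) Given $Z=z$ and $\mathcal A$, the remaining perturbations $\phi_i$ $(i\in\mathcal A)$ and $\lambda_i$ $(i\notin\mathcal A)$ are independent. They have their original laws, conditioned on $\phi_i>-s_i$ and $\lambda_i>-x_i$ respectively.*

*Proof.* Every solution of (2) satisfies

$$
x_J=-\lambda_J,\qquad s_{J^c}=-\phi_{J^c} \tag{10}
$$

for some $J$. If $\Delta_J=0$, then (10) is solvable in $\mathcal V$ only when its right-hand side lies in a fixed hyperplane. This has probability zero.

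If $\Delta_J>0$, then (10) defines a point $z^J\in\mathcal V$ with density

$$
\Delta_J\prod_{i\in J}f_i(x_i)\prod_{i\notin J}g_i(s_i).
$$

This point is independent of $(\phi_J,\lambda_{J^c})$, so almost surely none of the other $n$ bounds is tight at it. Up to a null set, the event $\mathcal A=J$ occurs exactly when $z^J$ satisfies those bounds, and then $Z=z^J$. Given $z^J$, this has probability $\prod_{i\in J}G_i(s_i)\prod_{i\notin J}F_i(x_i)$. This proves (9) and (iii). Summing (9) by means of (3) completes (i).

In particular, $N$ is almost surely nonsingular at $Z$. For $T=\operatorname{diag}(t_i)$, equations (3) and (9) give

$$
\mathbb E\Big[\prod_{i\in\mathcal A}(1+t_i)\,\Big|\,Z=z\Big]=\frac{\det\big((I+T)D_xM_x+D_sM_s\big)}{\det N}=\det(I+TK).
$$

Comparing the coefficients of $\prod_{i\in J}t_i$ yields $\Pr(J\subseteq\mathcal A\mid Z=z)=\det K_{JJ}$.

Finally, let $D_x$ and $D_s$ be nonsingular. For any vector $r$, the vector $dx=M_xN^{-1}r$ satisfies

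$$
(H+\Theta)\,dx-A^Tdy=D_s^{-1}r,\qquad A\,dx=0
$$

for some $dy$. Hence $K=D_xRD_s^{-1}$, which has the same principal minors as $K(\Theta)$. ∎

**Remarks on Theorem 8.**

- For the laws of Theorem 6, with $u$ and $v$ as in its proof, the $w$-centre satisfies
$$
\Theta_{ii}=\frac{v(v+\kappa)}{u(u+\kappa)}=\frac{v-\gamma_i}{u-\gamma_i}=\frac{s_i+\hat\lambda_i}{x_i+\hat\lambda_i}. \tag{11}
$$
Up to signs, the matrix inverted in (8) is then the augmented matrix that [4, Algorithm 1] already uses.
- If $H=0$, then $I-K(\Theta)=DA^T(AD^2A^T)^{-1}AD$ with $D=\Theta^{-1/2}$. The diagonal of this projection is the indicator of Tapia and Zhang [2], introduced for its limiting behaviour. Here its $i$th entry is exactly the conditional probability that $i$ is basic.

### 4.2. Predicting the original optimal tripartition

A solution $z^*$ of (QP) has the tripartition

$$
\mathcal S=\{i\mid s_i^*>0\},\qquad \mathcal I=\{i\mid x_i^*>0\},\qquad \mathcal T=\{i\mid x_i^*=s_i^*=0\}.
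$$

In [4, Theorem 3 and Corollary 4], this tripartition is preserved at an approximate solution of the perturbed problem. We consider the exact solution and the prediction of [4, Section 4.2] with its threshold sent to zero. Let $\mathcal E$ be the event that this prediction is correct, namely that $Z=(x,s)$ satisfies

$$
\{i\mid s_i>0\}=\mathcal S\qquad\text{and}\qquad\{i\mid x_i>0\}=\mathcal I.
$$

**Theorem 9.** *Suppose that $\mathcal V$ contains a point $\bar z>0$. Let the $2n$ perturbations be independent and exponential with mean $\sigma$.*

*(i) If $z^*$ is not an extreme point of the primal-dual solution set, then $\Pr(\mathcal E)=0$ for every $\sigma$.*

*(ii) If $z^*$ is an extreme point, then $\Pr(\mathcal E)>0$ for every $\sigma$, and this probability does not decrease as $\sigma$ decreases.*

*(iii) In case (ii), given $\mathcal E$, the set $\mathcal A$ is independent of $Z$. It takes each value $J$ with $\mathcal S\subseteq J\subseteq\mathcal S\cup\mathcal T$ with probability proportional to $\Delta_J$, and takes no other value.*

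*Proof.* No coordinate vanishes identically on $\mathcal V$, and $Z$ has a density. So almost surely $Z$ has no zero coordinate. Also, $x_i$ and $s_i$ cannot both be positive at $Z$. Up to a null set, $\mathcal E$ is therefore the event that $Z$ lies in

$$
O=\{z\in\mathcal V\mid x_{\mathcal I}>0,\ s_{\mathcal S}>0,\ x_{\mathcal S\cup\mathcal T}<0,\ s_{\mathcal I\cup\mathcal T}<0\}.
$$

Put $W=\sigma^{-1}\operatorname{diag}\Psi(z)$. On $O$ we have

$$
D_x=WI_{\mathcal S\cup\mathcal T},\qquad D_s=WI_{\mathcal I\cup\mathcal T},\qquad N=WN_0, \tag{12}
$$

where $N_0=I_{\mathcal S\cup\mathcal T}M_x+I_{\mathcal I\cup\mathcal T}M_s$ is constant.

A null vector of $N_0$ corresponds to a direction $dz$ parallel to $\mathcal V$ with $dx_{\mathcal S}=0$, $ds_{\mathcal I}=0$ and $ds_{\mathcal T}=-dx_{\mathcal T}$. By (1), $0\le dx^Tds=-\|dx_{\mathcal T}\|^2$. These are thus exactly the directions that vanish on all zero coordinates of $z^*$. Equivalently, $z^*\pm\varepsilon\,dz$ are both solutions for small $\varepsilon$. Hence $N_0$ is singular if and only if $z^*$ is not extreme, and (i) follows from Theorem 8(i).

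If $N_0$ is nonsingular, substitute $z=z^*-\sigma\,dz(v)$, where $dz(v)=(M_xN_0^{-1}v,\,M_sN_0^{-1}v)$. On $O$ we have $x_i^-+s_i^-=\sigma v_i$, so

$$
\Pr(\mathcal E)=\int_{\Omega_\sigma}\exp(-e^Tv)\,dv,
$$

where

$$
\Omega_\sigma=\{v\mid dx_{\mathcal S\cup\mathcal T}>0,\ \ ds_{\mathcal I\cup\mathcal T}>0,\ \ \sigma\,dx_{\mathcal I}<x^*_{\mathcal I},\ \ \sigma\,ds_{\mathcal S}<s^*_{\mathcal S}\}.
$$

This open set grows as $\sigma$ decreases. It is nonempty, because $dz=\varepsilon(\bar z-z^*)$ satisfies its inequalities for small $\varepsilon>0$. This proves (ii).

By (12), the density (9) equals $\Delta_J\det W$ on $O$ when $\mathcal S\subseteq J\subseteq\mathcal S\cup\mathcal T$, and it vanishes otherwise. This proves (iii). ∎

**Remarks on Theorem 9.**

- If the solution is not unique, the maximal complementary tripartition has probability zero, while that of every extreme solution has positive probability. This is consistent with the experiments in [4, Section 5.3], where the predictions tend to match the solution returned by an active-set solver.
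- The law by which $\mathcal T$ is split depends only on $A$, $H$ and the tripartition. For instance, let $m=0$, $c=0$ and $H\succ0$. Given $\mathcal E$, the inactive set equals $B$ with probability $\det H_{BB}/\det(I+H)$.

## 5. The perturbed algorithm with exact active sets

Theorems 6 and 8 let us reverse the usual order of work. We first compute the point, then choose its active set, and only then reveal the perturbations. We take $\kappa=0$ and $\ell>0$, and assume exact arithmetic.

**Algorithm 1.**

- **Step 0.** Draw independent standard exponentials $\eta_i,\eta_i'$. Put $\gamma_i=\sigma/\eta_i$, $\hat\lambda=\ell e-\gamma$ and $w_i=\gamma_i^2$.
- **Step 1.** Compute the $w$-centre $z$ of (QP$_{\hat\lambda}$). If there is none, return $\dagger$.
- **Step 2.** Draw a determinantal set $\mathcal A$ with kernel $K(\Theta)$, where $\Theta_{ii}=(s_i+\hat\lambda_i)/(x_i+\hat\lambda_i)$, for instance by the method of [15].
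- **Step 3.** Return $(\lambda,\phi,z,\mathcal A)$, where
$$
\begin{aligned}
\lambda_i&=-x_i, & \phi_i&=\ell-\big((s_i+\ell)^{-1}+\eta_i'/\sigma\big)^{-1} &&\text{for } i\in\mathcal A,\\
\phi_i&=-s_i, & \lambda_i&=\ell-\big((x_i+\ell)^{-1}+\eta_i'/\sigma\big)^{-1} &&\text{for } i\notin\mathcal A.
\end{aligned}
$$

To measure the work in Step 1, let $p=x+\hat\lambda$ and $q=s+\hat\lambda$. For a point $z\in\mathcal V$ with $p,q>0$ and a target $t>0$ with smallest entry $t_{\min}$, define

$$
\delta(z,t)=\Big(\frac1{t_{\min}}\sum_i\frac{(p_iq_i-t_i)^2}{t_i}\Big)^{1/2}.
$$

**Theorem 10.**

*(i) The output of Algorithm 1 has the same law as the result of drawing $(\lambda,\phi)$ as in Theorem 6 and solving (QP$_{\lambda,\phi}$) exactly, with result $\dagger$ if there is no solution. If (QP) is solvable, then $\dagger$ has probability at most $n\sigma/\ell$.*

*(ii) Suppose Step 1 starts at a strictly feasible point $z^0$ of (QP$_{\hat\lambda}$) with $\delta(z^0,\mu^0e)\le1/4$ and $\mu^0\ge\max_iw_i$. For every integer $k\ge0$, a target-following method reaches $\delta(z,w)\le4^{-2^k}$ within*

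$$
\big\lceil6\sqrt n\,\log(\mu^0/w_{\min})\big\rceil+k
$$

*Newton steps. If Steps 2 and 3 are applied to this iterate, then it is still an exact, strictly complementary solution for the returned perturbations. The law of $\mathcal A$ changes by at most $3\sqrt n\,4^{-2^k}$ in total variation.*

*(iii) For $0<\varepsilon<1$, we have $w_{\min}\ge\sigma^2/\log^2(n/\varepsilon)$ with probability at least $1-\varepsilon$.*

*Proof.* (i) By Theorem 6, Step 1 produces the law of $Z$. By (11) and Theorem 8(ii), Step 2 produces the conditional law of $\mathcal A$.

The variables $\sigma/\alpha_i$ and $\sigma/\beta_i$ of Theorem 6 are standard exponentials. Conditioned on $\beta_i<s_i+\ell$, the variable $\sigma/\beta_i$ has the law of $\sigma/(s_i+\ell)+\eta_i'$, and likewise for $\alpha_i$. So Step 3 produces the law in Theorem 8(iii).

If (QP) is solvable and $\hat\lambda>0$, the centre exists by (F2). Moreover, $\Pr(\hat\lambda>0)=\exp(-n\sigma/\ell)\ge1-n\sigma/\ell$.

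Part (ii) is proved in Appendix B. Part (iii) follows from $\Pr(\max_i\eta_i>\log(n/\varepsilon))\le\varepsilon$. ∎

The data enter the iteration bound only through $\mu^0$. The final barrier level involves no error-bound constant and no lower bound on the positive entries of a solution.

## 6. Conclusions

For convex QP, randomly shifting the primal and dual bounds is equivalent in law to replacing each complementarity condition by a random level curve. For the laws (7), those curves are the weighted perturbed central path equations, and the Newton matrix supplies the conditional law of the optimal active set.

These are statements about the random draw. They do not give a faster method for a perturbation prescribed in advance, and recovering the active set of the *original* problem still depends on its conditioning. Algorithm 1 has not been tested numerically.

## References

[1] A. S. El-Bakry, R. A. Tapia, Y. Zhang, A study of indicators for identifying zero variables in interior-point methods, SIAM Review 36 (1994) 45–72.

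[2] R. A. Tapia, Y. Zhang, An optimal-basis identification technique for interior-point linear programming algorithms, Linear Algebra Appl. 152 (1991) 343–363.

[3] C. Cartis, Y. Yan, Active-set prediction for interior point methods using controlled perturbations, arXiv:1404.6770.

[4] Y. Yan, Active-set prediction in quadratic programming using interior point methods and controlled perturbations, arXiv:1409.5891.

[5] D. A. Spielman, S.-H. Teng, Smoothed analysis of interior-point algorithms: termination, arXiv:cs/0301019.

[6] E. Bach, A. E. Black, S. Huiberts, S. Kafer, Beyond smoothed analysis: analyzing the simplex method by the book, arXiv:2510.21613.

[7] J. Hofbauer, W. H. Sandholm, On the global convergence of stochastic fictitious play, Econometrica 70 (2002) 2265–2294.

[8] M. C. Campi, S. Garatti, The exact feasibility of randomized solutions of uncertain convex programs, SIAM J. Optim. 19 (2008) 1211–1230.

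[9] B. Gärtner, W. D. Morris Jr., L. Rüst, Unique sink orientations of grids, Algorithmica 51 (2008) 200–235.

[10] Q. Zhou, Monte Carlo simulation for Lasso-type problems by estimator augmentation, J. Amer. Statist. Assoc. 109 (2014) 1495–1516.

[11] X. Tian Harris, S. Panigrahi, J. Markovic, N. Bi, J. Taylor, Selective sampling after solving a convex problem, arXiv:1609.05609.

[12] G. Gautier, R. Bardenet, M. Valko, Zonotope hit-and-run for efficient sampling from projection DPPs, ICML 2017, arXiv:1705.10498.

[13] M. Frank, P. Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956) 95–110.

[14] R. D. C. Monteiro, J.-S. Pang, Properties of an interior-point mapping for mixed complementarity problems, Math. Oper. Res. 21 (1996) 629–654.

[15] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág, Determinantal processes and independence, Probab. Surv. 3 (2006) 206–229.

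[16] B. Jansen, C. Roos, T. Terlaky, J.-P. Vial, Primal-dual target-following algorithms for linear programming, Ann. Oper. Res. 62 (1996) 197–231.

## Appendix A. Proof of Theorem 7

Here $\Psi_i(u,v)=G(u)G(v)$. Letting $v\to\infty$ along a level set shows that its level is $G(a)$. So each $a$ with $0<G(a)<1$ occurs exactly once, and we may write $w=w(a)$.

If $G(v)=1$ for some finite $v$, then $(a,v)$ lies in that level set, which is impossible. Hence $\{0<G<1\}=(t_0,\infty)$ for some $t_0\ge-\infty$.

Put $g=-\log G$ and $h=-g'>0$. Then $g$ is a $C^1$ diffeomorphism from $(t_0,\infty)$ onto $(0,\infty)$. For fixed $u>a$,

$$
w(a)=(u-a)\big(g^{-1}(g(a)-g(u))-a\big),
$$

so $w$ is $C^1$.

Now regard $a=g^{-1}(g(u)+g(v))$ as a function of $(u,v)$. Then $\partial a/\partial u=h(u)/h(a)$. Differentiating $(u-a)(v-a)=w(a)$ with respect to $u$ gives

$$
v-a=\big(u+v-2a+w'(a)\big)\frac{h(u)}{h(a)}.
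$$

Substituting $v-a=w(a)/(u-a)$, we obtain

$$
\frac1{h(u)}=\frac{(u-a)^2+w'(a)(u-a)+w(a)}{w(a)h(a)}\qquad\text{for all }u>a>t_0 .
$$

Thus $1/h$ is a quadratic polynomial with positive leading coefficient on each interval $(a,\infty)$, and hence on $(t_0,\infty)$.

Since $g(t)=\int_t^\infty h$ tends to infinity as $t\downarrow t_0$, the number $t_0$ is finite and is the largest root of this polynomial. Therefore

$$
h(t)=\frac{\sigma}{(t-t_0)(t-t_0+\kappa)}
$$

with $\sigma>0$ and $\kappa\ge0$. This is (7) with $\ell=-t_0$. ∎

## Appendix B. Proof of Theorem 10(ii)

The step count is a standard target-following argument [16], included for completeness. Operations on vectors are componentwise.

*One Newton step.* Let $\delta=\delta(z,t)\le1/2$, so that $pq\ge(1-\delta)t$. The Newton direction is parallel to $\mathcal V$ and satisfies $q\,dx+p\,ds=t-pq$. Put $f=\sqrt{q/p}\,dx$ and $g=\sqrt{p/q}\,ds$. By (1), $f^Tg\ge0$, so

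$$
\|fg\|\le\tfrac12\big(\|f\|^2+\|g\|^2\big)\le\tfrac12\|f+g\|^2\le\frac{\delta^2t_{\min}}{2(1-\delta)}\le\delta^2t_{\min}.
$$

At step length $\tau\in[0,1]$, the products are $(1-\tau)pq+\tau t+\tau^2fg>0$. The full step is therefore strictly feasible, and its proximity to $t$ is at most $\|fg\|/t_{\min}\le\delta^2$.

*Moving the target.* Use the targets $t_i=\max(\mu,w_i)$, starting from $\mu=\mu^0$. Put $\theta=1/(6\sqrt n)$, and replace $\mu$ by $\max((1-\theta)\mu,w_{\min})$ before each step. We have $t_{\min}=\mu$, and the new target $t'$ satisfies $t'\ge(1-\theta)t$ and $0\le t-t'\le\theta\mu e$. If $\delta(z,t)\le1/4$, then

$$
\delta(z,t')\le\frac{1/4+\theta\sqrt n}{1-\theta}\le\frac12,
$$

and one Newton step restores proximity $1/4$. The target equals $w$ after at most $\lceil\theta^{-1}\log(\mu^0/w_{\min})\rceil$ updates. A further $k$ steps give $\delta(z,w)\le4^{-2^k}$.

*The output.* The final iterate lies in $\mathcal V$ and satisfies $x+\ell e>0$ and $s+\ell e>0$. Step 3 makes one bound of each pair tight and the other strict. So (2) holds with strict complementarity.

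It remains to compare the laws of $\mathcal A$. Let $\delta=\delta(z,w)\le1/4$, and let $p^*,q^*,\Theta^*$ belong to the exact centre. Put $\omega=pq$ and $r_i=(\Theta^*_{ii}/\Theta_{ii})^{1/2}$. Then

$$
(p_i-p_i^*)(q_i-q_i^*)=(\sqrt{\omega_i}-\sqrt{w_i})^2-\sqrt{\omega_iw_i}\,\big(r_i^{1/2}-r_i^{-1/2}\big)^2 .
$$

Summing over $i$, and using (1) and $|r^{1/2}-r^{-1/2}|\ge|\log r|$, we get

$$
\sqrt{1-\delta}\;w_{\min}\sum_i\log^2r_i\le\sum_i(\sqrt{\omega_i}-\sqrt{w_i})^2\le\delta^2w_{\min}.
$$

Hence $L=\sum_i|\log(\Theta_{ii}/\Theta^*_{ii})|$ is at most $3\sqrt n\,\delta$.

By the computation in the proof of Theorem 8, the kernel $K(\Theta)$ gives each set $J$ a probability proportional to $\Delta_J\prod_{i\in J}\Theta_{ii}$. Each such probability is at least $\exp(-L)$ times its value for $\Theta^*$. The total variation distance is therefore at most $1-\exp(-L)\le3\sqrt n\,\delta$. ∎
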